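# Finite termination and linear lower bounds for the AZPRP restart test on convex quadratics with exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The AZPRP conjugate gradient method and its modifications A1 and A2 share a restart test with a curvature parameter $\mu_k$. We ask whether this test restores finite termination when the first direction is an arbitrary descent direction. The line search is exact, and the objective is a strictly convex quadratic in $n$ variables whose Hessian is not a multiple of the identity.

The answer depends on the scale of the objective. If $n\ge3$ and all eigenvalues are at least 1, there is an open set of starts from which the methods never restart and converge no faster than linearly. If all eigenvalues are at most 1 and $n-1$ of them coincide, as in the example of Crowder and Wolfe, the methods terminate from almost every start. The constant 1 is sharp in both statements.

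For $n=2$, almost every start terminates at every scale. For $n=3$ and eigenvalues at most 1, termination holds almost everywhere on an open set where the Fletcher–Reeves and Polak–Ribière–Polyak methods never terminate, even with Powell's restart test. The proof uses an explicit invariant measure.

Finally, suppose that $\mu_k$ is replaced by $\mu_k+\tau$ in the test. Then every start whose first two gradients are not orthogonal terminates, on all such quadratics with eigenvalues at most $L$, if and only if $\tau>1$ and $L\le1$.

**MSC:** 65K05; 90C20; 37A05

**Keywords:** Conjugate gradient method; Restart criterion; Finite termination; Lower bound; Invariant measure

## 1 Introduction

Conjugate gradient (CG) methods for the problem $\min\{f(x):x\in\mathbb R^n\}$ generate iterates by

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$. The line search is exact if $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over $\alpha\ge0$. Put $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. The Fletcher–Reeves (FR) [2] and Polak–Ribière–Polyak (PRP) [3] parameters are

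$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

On a strictly convex quadratic, with exact line search and $d_0=-g_0$, both give the linear CG method, which terminates within $n$ steps [1].

An iteration that enters a region where $f$ is quadratic will usually carry some other direction. Crowder and Wolfe [4] gave an example in three variables in which convergence is then only linear. Powell [5] proved that an arbitrary initial descent direction leads either to termination or to merely linear convergence, and that the latter is the usual case.

Termination can be recovered by periodic restarts or by Beale's three-term recurrence [6]. Powell [7] also proposed an automatic test, which restarts when

$$|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2. \tag{1.2}$$

More recent work treats worst-case rates of FR and PRP on strongly convex functions [8] and the dynamics of CG restarted at fixed intervals [9].

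Alhawarat et al. [10] put $\mu_k=\|s_{k-1}\|/\|y_{k-1}\|$ and $N_k=\|g_k\|^2-\mu_k|g_k^Tg_{k-1}|$, and defined

$$\beta_k^{AZPRP}=\frac{\max\{N_k,0\}}{\|g_{k-1}\|^2}.$$

Salleh, Almarashi and Alhawarat [11] proposed, for $N_k>0$ and a constant $m>1$,

$$\beta_k^{A1}=\frac{N_k}{m|g_k^Td_{k-1}|+\|g_{k-1}\|^2},\qquad
\beta_k^{A2}=\frac{N_k}{m|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}}.$$

For $N_k\le0$, both methods restart with $\beta_k=-\mu_kg_k^Ts_{k-1}/d_{k-1}^Ty_{k-1}$.

The theorems of [11] concern descent and global convergence. We study how far convergence can be strengthened to finite termination from an arbitrary direction. To our knowledge, this has not been examined for these methods. No theorem of [10, 11] is used below.

Section 3 gives conditions under which the methods escape the obstruction of [4, 5] almost everywhere, without an iteration counter or a third term. Section 4 gives lower bounds and examples that limit this improvement. In particular, the methods terminate from almost every start on the Crowder–Wolfe quadratic with Hessian $\operatorname{diag}(0.1,1,1)$. On ten times that function, they converge with ratio close to $3/5$ from an open set of starts.

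## 2 Motivation and the restarted iteration

**Assumption 1** The line search is exact, and $f(x)=\frac12x^TAx$, where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and $\kappa=\lambda_n/\lambda_1>1$.

This assumption holds throughout. A *start* is a pair $(x_0,d_0)$ with $x_0\ne0$ and $g_0^Td_0=-\|g_0\|^2$. Every descent direction can be scaled in this way, and a direction that follows an exact line search is already so scaled.

For $k\ge1$ we then have $g_k^Td_{k-1}=0$ and $d_{k-1}^Ty_{k-1}=\|g_{k-1}\|^2$. Hence AZPRP, A1 and A2 all coincide with the case $\tau=0$ of the following algorithm.

**Algorithm 2.1** Given a start and $\tau\ge0$, iterate (1.1) until $g_k=0$, with

$$\beta_k=\begin{cases}N_k/\|g_{k-1}\|^2,&\text{if }\|g_k\|^2\ge(\mu_k+\tau)|g_k^Tg_{k-1}|,\\0,&\text{otherwise.}\end{cases}$$

The algorithm *restarts* when $\beta_k=0$, and it *terminates* if some $g_k$ is zero.

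A common positive factor in $x_0$ and $d_0$ does not affect $\beta_k$. We therefore identify a start with the point

$$z_0=\Big(\frac{g_0}{\|g_0\|},\frac{d_0+g_0}{\|g_0\|}\Big)\quad\text{of}\quad X=\{(v,p):\|v\|=1,\ v^Tp=0\}.$$

Let $\mathrm{vol}$ be surface measure in $v$ times Lebesgue measure in $p\in v^\perp$. "Almost every" refers to this measure. Equivalently, it refers to Lebesgue measure on pairs consisting of a point and a descent direction. On $X$ define

$$b=p^TAp,\qquad u=v^TAp-b,\qquad w=-v^TA^{-1}p-(v^TA^{-1}v)\|p\|^2 .$$

We call a start with $u=0$ and $w\neq0$ a *Crowder–Wolfe–Powell (CWP) start*. We shall see that $u$ measures the loss of orthogonality between consecutive gradients. FR conserves $u$, and PRP removes it in one step. In contrast, $N_k$ amplifies a small positive $u$, which can drive the iteration into the restart region.

## 3 The termination properties

For $z=(v,p)\in X$, put

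$$P=p-v,\qquad h=P^TAP,\qquad G=v+AP/h .$$

Then $P^Tv=-1$ and $P^TG=0$. If $G\ne0$, define $\Phi(z)=(G/\|G\|,\|G\|P)\in X$.

**Lemma 3.1** *If $G=0$, then $u=w=0$. On $\{G\ne0\}$, the map $\Phi$ is injective and preserves $u$, $w$ and $\mathrm{vol}$. Moreover,*

$$b(\Phi z)=\|G\|^2h,\qquad v^TG=-u/h,\qquad \lambda_1\le h=v^TAv-2u-b. \tag{3.1}$$

*Proof* Expanding $G$ gives

$$G^TAP-\|G\|^2h=-v^TAP-h=-p^TAP=u .$$

Let $F=v^TA^{-1}v$. Then

$$G^TA^{-1}G=F-1/h,\qquad G^TA^{-1}P=v^TA^{-1}p-F+\|P\|^2/h. \tag{3.2}$$

Since $\|P\|^2=1+\|p\|^2$, it follows that $-G^TA^{-1}P-(G^TA^{-1}G)\|P\|^2=w$. This proves the assertions about $u$ and $w$. The relations (3.1) follow from the first display and the definitions.

If $\Phi(z)=(v',p')$, then $v=\|G\|(v'-Ap'/p'^TAp')$. The condition $\|v\|=1$ determines $\|G\|$, and then $v$, $P$ and $p$. Thus $\Phi$ is injective. Finally, as differential forms on $X$,

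$$p'^Tdv'=P^TdG=p^Tdv-\frac{dh}{2h}.$$

Hence $\Phi$ preserves the symplectic form $d(p^Tdv)$ and its associated volume, which is $\mathrm{vol}$. ∎

For $k\ge1$ with $g_k\ne0$, let

$$z_k=(v_k,p_k)=\Big(\frac{g_k}{\|g_k\|},\frac{\|g_k\|d_{k-1}}{\|g_{k-1}\|^2}\Big),\qquad \rho_k=\frac{\beta_k}{\beta_k^{FR}}.$$

Write $u_k=u(z_k)$, and similarly for other functions. By (1.1), $z_1=\Phi(z_0)$ and $z_{k+1}=\Phi(v_k,\rho_kp_k)$. In step $k$ we have $P=d_k/\|g_k\|$ and $G=g_{k+1}/\|g_k\|$. Therefore (3.1) gives

$$\frac{g_k^Tg_{k-1}}{\|g_k\|^2}=-\frac{u_k}{b_k}. \tag{3.3}$$

After a restart we have $u=0$ and $\rho_k=1$ at all later steps, so the iteration is linear CG. Thus **a restart is followed by termination within $n$ steps**.

For $p\ne0$, write $p=r\omega$ with $r>0$ and $\|\omega\|=1$, and put

$$\mu=\frac1{\|A\omega\|},\quad r_*=\frac{v^TA\omega}{\omega^TA\omega},\quad \xi=\frac{v^TA^{-1}v}{\omega^TA\omega},\quad \rho=1-\frac{\mu|u|}b .$$

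Note that $\mu(z_k)=\mu_k\in[1/\lambda_n,1/\lambda_1]$, and that

$$u=(\omega^TA\omega)\,r(r_*-r),\qquad d\,\mathrm{vol}=r^{n-2}\,dr\,d\omega\,dv .$$

A step without restart is the map $T(z)=\Phi(v,\rho p)$. Let

$$X_+=\{u>0,\ \rho>0\},\qquad X_-=\{u<0,\ \rho>0,\ \mu\ne1\}.$$

**Lemma 3.2** *We have*

$$u(v,\rho p)=\rho(u+\mu|u|),\qquad w(v,\rho p)=\rho(w+\mu|u|\xi). \tag{3.4}$$

*On each of the sets $X_\pm$, the map $T$ is smooth and injective, and its Jacobian with respect to $\mathrm{vol}$ is $\rho^{n-2}|1\pm\mu|$.*

*Proof* For any scalar $\rho$,

$$u(v,\rho p)=\rho(u+(1-\rho)b),\qquad w(v,\rho p)=\rho(w+(1-\rho)b\xi).$$

This gives (3.4). On $X_\pm$ the first value in (3.4) is nonzero, so $T$ is defined there.

The map $z\mapsto(v,\rho p)$ fixes $v$ and $\omega$ and replaces $r$ by $\rho r=(1\pm\mu)r\mp\mu r_*$. Since $\mu$ and $r_*$ do not depend on $r$, it is injective and has the stated Jacobian. Now apply Lemma 3.1. ∎

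In the rest of this section, $\tau=0$. Let $S_\pm$ be the set of points whose whole forward orbit under $T$ lies in $X_\pm$.

**Lemma 3.3** *Let $\mathcal N\subset X$ be a null set. For almost every nonterminating start, no $z_k$ lies in $\mathcal N$, and either $z_1\in S_-$ or some $z_k\in S_+$. If $\lambda_n\le1$, then $z_2\in S_+$ for almost every such start.*

*Proof* Add the null sets $\{u=0\}$ and $\{\mu=1\}$ to $\mathcal N$. A nonterminating orbit never restarts, so it lies in $X_+\cup X_-$ before its first visit to $\mathcal N$. By Lemmas 3.1 and 3.2, the starts that lead to such a visit form a countable union of null sets.

By (3.4), a positive $u$ stays positive. A negative $u$ becomes positive if $\mu>1$, which holds outside $\mathcal N$ when $\lambda_n\le1$. ∎

### 3.1 The termination properties in two variables

**Theorem 3.1** *If $n=2$, then AZPRP, A1 and A2 terminate from almost every start.*

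*Proof* By Lemma 3.3, it suffices to show that $S_+$ and $S_-$ are null. The set $S_+$ has finite volume because $0<r<r_*\le\kappa$ on it. The map $T$ sends it injectively into itself with Jacobian at least $1+1/\lambda_2$. Hence $S_+$ is null.

For $S_-$ we need an inequality. In the plane, $F=b/(\|p\|^2\det A)$. The Gram determinant of $p$ and $P$ in the $A$-inner product is therefore

$$bh-u^2=\|p\|^2\det A=b/F.$$

By (3.1) and (3.2),

$$b(\Phi z)\le\lambda_2(Fh-1)=\lambda_2Fu^2/b\le\kappa u^2/b. \tag{3.5}$$

Let $z\in S_-$. Then $\mu<1$ by (3.4), and $|u(Tz)|<\lambda_2b(Tz)$ because $\rho(Tz)>0$. Applying (3.5) to $(v,\rho p)$ gives

$$\rho^2b\le\kappa\lambda_2|u(Tz)|=\kappa\lambda_2\rho(1-\mu)|u| .$$

Since $|u|/b\le\lambda_2(1-\rho)$, we obtain $\rho\le K(1-\mu)(1-\rho)$ with $K=\kappa\lambda_2^2$. In particular, $1-\mu\ge\rho/K$ and $\rho\le K/(1+K)$.

For $1/2<\theta<1$, the measure $|u|^{-\theta}\mathrm{vol}$ is finite on $X$. Indeed, its integral in $r$ is $O(|r_*|^{1-2\theta})$, and $r_*$ has only simple zeros as a function of the angle of $v$. On $S_-$, the Jacobian of $T$ with respect to this measure is

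$$(1-\mu)^{1-\theta}\rho^{-\theta}\ge K^{\theta-1}(1+1/K)^{2\theta-1}.$$

The right-hand side exceeds 1 when $\theta$ is close to 1. Since $T$ maps $S_-$ injectively into itself, $S_-$ is null. ∎

### 3.2 The termination properties in three variables

Substituting $p=r\omega$ in the definitions gives

$$w-\xi u=-\frac{rE}{\omega^TA\omega},\qquad E=(v^TA^{-1}\omega)(\omega^TA\omega)+(v^TA^{-1}v)(v^TA\omega). \tag{3.6}$$

Let $n=3$ and $\nu=v\times\omega$. Expanding $v^TA^{-1}A\omega=0$ in the basis $v,\omega,\nu$ shows that

$$E=-(v^TA^{-1}\nu)(\nu^TA\omega).$$

These two factors and $v^TA\omega$ are real analytic on the compact connected manifold of orthonormal pairs $(v,\omega)$. None vanishes identically, since $A$ is not a multiple of the identity. Hence $\log|E|$ is integrable.

It also follows that some pair has $E\ne0$ and $r_*>0$, after changing the sign of $\omega$ if necessary. Taking $r=r_*$ gives a CWP start. By restriction to an invariant subspace, CWP starts exist for every $n\ge3$.

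**Theorem 3.2** *Let $n=3$ and $\mathcal J=[1/(\lambda_2\lambda_3),\,1/(\lambda_1\lambda_2)]$. The following hold for AZPRP, A1 and A2.*

1. *Almost every start with $u>0$ and $w/u\notin\mathcal J$ terminates.*
2. *If $\lambda_3\le1$, every CWP start has a neighborhood in which almost every start terminates.*
3. *If $\lambda_3\le1$ and two eigenvalues coincide, almost every start terminates.*

*Proof* On $X_+$, both the Jacobian of $T$ and the ratio $u(Tz)/u(z)$ equal $\rho(1+\mu)$. Therefore the measure

$$d\mathfrak m=\frac{d\,\mathrm{vol}}u=\frac{dr\,d\omega\,dv}{(\omega^TA\omega)(r_*-r)}$$

on $\{u>0\}$ satisfies $\mathfrak m(TU)=\mathfrak m(U)$ for measurable $U\subset X_+$. This measure is infinite. We shall apply the argument of Poincaré's recurrence theorem to subsets of finite measure.

First, $\xi\in\mathcal J$. To see this, let $\theta_1\le\theta_2$ be the eigenvalues of the compression of $A$ to $v^\perp$. Their product is $(v^TA^{-1}v)\det A$, and $\omega^TA\omega\in[\theta_1,\theta_2]$. Hence $\xi\det A\in[\theta_1,\theta_2]\subset[\lambda_1,\lambda_3]$.

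By (3.4), on $X_+$ we have

$$\frac{w(Tz)}{u(Tz)}=\frac{w/u+\mu\xi}{1+\mu}.$$

Thus $V=\operatorname{dist}(w/u,\mathcal J)$ satisfies

$$V(Tz)\le\theta V(z),\qquad\theta=\frac{\lambda_3}{1+\lambda_3}<1. \tag{3.7}$$

Next, each set $\{u>0,\ V\le R\}$ has finite $\mathfrak m$-measure. On this set $|w/u-\xi|$ is bounded, so (3.6) gives $c|E|\le r_*-r\le\kappa$ for some $c>0$. The integral in $r$ is therefore at most $\lambda_1^{-1}\log^+(\kappa/(c|E|))$, which is integrable in $(v,\omega)$.

Let $U_R=S_+\cap\{V\le R\}$. By (3.7), $T^kU_R\subset U_{\theta^kR}$, so $\mathfrak m(U_R)\le\mathfrak m(U_{\theta^kR})$. Letting $k\to\infty$ gives $\mathfrak m(U_R)=\mathfrak m(U_0)<\infty$. Therefore

$$V=0\quad\text{almost everywhere on }S_+ . \tag{3.8}$$

A nonterminating start with $u>0$ has $z_1\in S_+$. Since $\Phi$ preserves $u$, $w$ and $\mathrm{vol}$, part 1 follows.

As $z_0$ tends to a CWP start, $b_1$ has a positive limit, $\rho_1\to1$, $u_2\to0$, and $w_2$ has a nonzero limit. In a neighborhood of that start, $V(z_2)>0$ whenever $u_2>0$. Part 2 now follows from (3.8) and Lemma 3.3.

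For part 3, let $e$ be a unit eigenvector for the simple eigenvalue, and put $\Lambda(v,p)=\det(e,v,p)$. Since $AP\in\operatorname{span}\{P,e\}$,

$$\Lambda(\Phi z)=\det(e,G,P)=\Lambda(z),\qquad \Lambda(Tz)=\rho\Lambda(z). \tag{3.9}$$

On $X_+$, the ratio $|\Lambda|/u$ is thus divided by $1+\mu$ at each step. So $V+|\Lambda|/u$ also satisfies (3.7) and has sublevel sets of finite measure. The proof of (3.8) shows that $\Lambda=0$ almost everywhere on $S_+$. As $\{\Lambda=0\}$ is null, so is $S_+$, and Lemma 3.3 applies. ∎

**Corollary 3.1** *Let $n\ge3$. If $\lambda_n\le1$ and $A$ has an eigenvalue of multiplicity $n-1$, then AZPRP, A1 and A2 terminate from almost every start.*

*Proof* Let $e$ be as above, and let $d$ be the initial direction before scaling. The iteration stays in the invariant subspace spanned by $e,g_0,d$. Up to an orthogonal map fixing $e$, it is determined by $e^Tg_0$, $e^Td$ and the Gram matrix of the projections of $g_0,d$ onto $e^\perp$.

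For every $n\ge3$, the Gram matrix of two independent standard Gaussian vectors in $\mathbb R^{n-1}$ has a positive Wishart density on the positive definite $2\times2$ matrices. Hence the null sets of these five parameters do not depend on $n$. Apply Theorem 3.2(3). ∎

### 3.3 Small scales in any number of variables

For an arbitrary spectrum we obtain a weaker conclusion: scaling down excludes, almost everywhere, any prescribed lower bound on the convergence ratio.

**Theorem 3.3** *For every $A$ and $q>0$ there is $t_0>0$ with the following property. If $0<t<t_0$ and the methods are applied to $tf$, then almost every start either terminates or satisfies $\liminf_k\|g_{k+1}\|/\|g_k\|\le q$.*

*Proof* We keep $u,b,\mu$ for the functions defined by $A$. Scaling does not change $\Phi$, and on $\{u>0\}$ it gives $\rho=1-a$, where $a=\mu u/(tb)$. Positive constants $c,C$ depend only on $A$ and $q$, and $t$ is small.

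Put $B=q^2\lambda_1$. By (3.1), $\|g_{k+1}\|\ge q\|g_k\|$ implies $b_{k+1}\ge B$. Let $S$ be the set of points whose whole orbit satisfies $0<a<1$ and $b\ge B$. By Lemma 3.3, it suffices to show that $S$ is null.

Call a $C^1$ arc in the compact set $\{u\ge0,\ b\ge B/2\}$ *admissible* if it is parametrized by $a$ over a subinterval of $(0,1)$, with $\|dz/da\|\le1$. For fixed $(v,\omega)$, the points with $0<a<1$ form the segment $r=r_*/(1+ta/\mu)$. If this segment meets $S$, it is admissible for small $t$.

Let primes denote values at $Tz$. As in (3.4), $u'=\rho(u+ab)$, so

$$a'=\frac{a(1-a)H}{t},\qquad H=\frac{\mu'b(1+t/\mu)}{b'} .$$

On $S$ we have $H\ge c$ and $a'<1$. Thus the points of $S$ on an admissible arc lie in the two subarcs $a\le Ct$ and $a\ge1-Ct$.

Consider one of these subarcs that meets $S$. Along it, $(v,\rho p)$ has bounded speed and moves a distance $O(t)$. The function $\|G\|^2h$ is smooth on all of $X$, so $b'\ge B/2$ on the whole subarc. By compactness, $\|d(Tz)/da\|\le C$, $H\ge c$ and $|dH/da|\le C$ there. Consequently,

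$$|da'/da|\ge\big(|1-2a|H-a(1-a)|dH/da|\big)/t\ge c/t .$$

Hence $a'$ is monotone on the subarc, and the part of its image with $a'<1$ is a single admissible arc.

By induction, the intersection of $S$ with each radial segment is covered by $2^k$ intervals of $a$-length at most $(t/c)^k$. For $t<c/2$ it is null. Fubini's theorem completes the proof. ∎

## 4 Lower bounds, examples and discussion

### 4.1 Open sets of linearly convergent starts

We first record the behavior of the classical methods near the starts of Theorem 3.2(2). This is essentially Powell's result [5].

**Proposition 4.1** *Every CWP start has a neighborhood in which FR and PRP, with or without the test (1.2), satisfy $\|g_{k+1}\|\ge q\|g_k\|$ for all $k$ and some $q>0$.*

*Proof* FR has $\rho_k=1$, so $u_k$ and $w_k$ are constant. PRP has $\rho_k=1+u_k/b_k$, so $u_k=0$ and $w_k=w_2$ for $k\ge2$. In both cases, for nearby starts, $u_k$ stays small and $|w_k|$ stays bounded away from zero.

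Since $|w|\le C(\sqrt b+b)$, the numbers $b_k$ also stay bounded away from zero. By (3.3), condition (1.2) never holds, and (3.1) gives the bound. ∎

At large scale the same obstruction affects AZPRP, A1 and A2, for every value of $\tau$.

**Theorem 4.1** *Let $n\ge3$, $\lambda_1\ge1$ and $\tau\ge0$. Every CWP start has a neighborhood $U$ and a constant $q>0$ with the following property. From each start in $U$ with $u\le0$, Algorithm 2.1 never restarts and*

$$\|g_{k+1}\|\ge q\|g_k\|\qquad\text{for all }k\ge0 .$$

*These starts include a nonempty open set.*

*Proof* Since $\lambda_1\ge1$, we have $\mu\le1$, $\xi\le1$ and $|w|\le\sqrt b+b$. Let $2\eta$ be the value of $|w|$ at the CWP start, and define $B>0$ by $\sqrt B+B=\eta$. Choose $U$ so that $\varepsilon=|u(z_0)|$ satisfies

$$(1+\tau)\varepsilon<B,\qquad(1-\varepsilon/B)|w(z_0)|-\varepsilon>\eta .$$

We show by induction that $z_k$ is defined, $-\varepsilon\le u_k\le0$ and $|w_k|\ge\eta$. Lemma 3.1 gives the case $k=1$.

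Suppose that this holds for $1\le j\le k$. Then $b_j\ge B>(\mu_j+\tau)|u_j|$, so there is no restart at these indices. By (3.4), step $j$ multiplies $u$ by $\rho_j(1-\mu_j)\in[0,1-\mu_j]$. Telescoping gives

$$\sum_{j=1}^k\mu_j|u_j|\le\varepsilon,\qquad\prod_{j=1}^k\rho_j\ge1-\varepsilon/B. \tag{4.1}$$

The second identity in (3.4) now yields

$$|w(v_k,\rho_kp_k)|\ge(1-\varepsilon/B)|w_1|-\varepsilon>\eta .$$

By Lemma 3.1, $z_{k+1}$ is defined and has the required properties.

From (3.1),

$$\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\ge\frac{B}{\lambda_n+2B}.$$

Finally, increasing $r$ slightly from $r_*$ gives starts in $U$ with $u<0$. ∎

The next example shows that the ratio can be arbitrarily close to 1, on a function that becomes finitely solvable almost everywhere after rescaling.

**Theorem 4.2** *Let $n\ge3$, $0<\gamma<1$, $\kappa=(1+\gamma)/(1-\gamma)^2$ and $A=\operatorname{diag}(1,\kappa,\dots,\kappa)$.*

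1. *On $f/\kappa$, the methods AZPRP, A1 and A2 terminate from almost every start.*
2. *On $f$, for every $\delta>0$ there is a nonempty open set of starts from which they never terminate and satisfy $\big|\|g_{k+1}\|/\|g_k\|-\gamma\big|<\delta$ for all $k$.*

*Proof* Part 1 is Corollary 3.1. For part 2, the reduction in its proof allows us to take $n=3$. Let $M$ be the set on which $|\Lambda|$ attains its maximum over the compact set $\{u=0\}$. We claim that $\|G\|=\gamma$ on $M$.

By symmetry, write

$$v=(\sqrt{1-\sigma},\sqrt\sigma,0),\qquad p=c_1(-\sqrt\sigma,\sqrt{1-\sigma},0)+c_2(0,0,1).$$

Put $D=(\kappa-1)\sqrt{\sigma(1-\sigma)}$ and $Q=\sigma+\kappa(1-\sigma)$. The equation $u=0$ reads $\kappa c_2^2=Dc_1-Qc_1^2$. Hence

$$\Lambda^2=\sigma c_2^2\le\frac{(\kappa-1)^2}{4\kappa}\cdot\frac{\sigma^2(1-\sigma)}Q.$$

For $0<\sigma<1$, equality holds exactly when $c_1=D/(2Q)$.

The logarithmic derivative of the right-hand side is $2/\sigma-1/((1-\sigma)Q)$. It is strictly decreasing and vanishes at $\sigma=2/(3-\gamma)$. At that point $Q=1/(1-\gamma)$ and $D^2=2\gamma^2/(1-\gamma)^3$. Thus, on $M$,

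$$b=\frac{D^2}{2Q}=\frac{\gamma^2}{(1-\gamma)^2},\qquad h=1+(\kappa-1)\sigma-b=\frac1{(1-\gamma)^2}.$$

On $M$ we have $G\ne0$, because $\det(e,G,P)=\Lambda\ne0$. Lemma 3.1 and (3.9) give $\Phi(M)\subset M$, and then (3.1) gives $\|G\|=\gamma$.

Now take a start near $M$ with $u<0$. Since $|\Lambda|\le\sqrt b$ and $\Lambda_{k+1}=\rho_k\Lambda_k$, the induction in Theorem 4.1 applies with $\Lambda$ in place of $w$. By (4.1), all arguments of $\Phi$ along the orbit have $u$ close to zero and $|\Lambda|$ close to its value on $M$, uniformly in $k$.

The set $\{u\ge-1\}$ is compact, so these arguments are uniformly close to $M$. The continuity of $G$ proves part 2. ∎

For $\gamma=3/5$ we have $\kappa=10$, and the orbits in $M$ are, up to symmetry, the one found by Crowder and Wolfe [4].

As $\gamma\to0$ we have $\kappa\to1$. Therefore the bound $\lambda_n\le1$ in Corollary 3.1 cannot be raised, and the bound $\lambda_1\ge1$ in Theorem 4.1 cannot be lowered.

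### 4.2 The sharp constant in the restart test

No value of $\tau$ produces a restart from a start with $g_1^Tg_0=0$, since then $u_k=0$ for all $k$. The last theorem determines when all other starts terminate. It also shows that "almost every" cannot be replaced by "every" in Theorem 3.1 or Corollary 3.1.

**Theorem 4.3** *Let $\tau\ge0$ and $L>0$. The following are equivalent.*

1. *For every $n$ and every $A$ satisfying Assumption 1 with $\lambda_n\le L$, Algorithm 2.1 terminates from every start with $g_1^Tg_0\ne0$.*
2. *$\tau>1$ and $L\le1$.*

*If $\tau\le1$, every $A$ satisfying Assumption 1 has a nonterminating start with $g_1^Tg_0\ne0$.*

*Proof* Let $\tau>1$ and $L\le1$, so that $\mu_k\ge1$. Suppose that a start with $u_1\ne0$ does not terminate. Then it never restarts.

If $\mu_1=1$, then $Ap_1=p_1$ and $u_1=-b_1$, which forces a restart. Thus $\mu_1>1$, and $u_2>0$ by (3.4). The test gives $\rho_k\ge\tau/(\mu_k+\tau)$, so for $k\ge2$,

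$$u_{k+1}\ge\frac{\tau(1+\mu_k)}{\mu_k+\tau}\,u_k\ge\frac{2\tau}{1+\tau}\,u_k .$$

Hence $u_k\to\infty$. This contradicts $u=v^TAp-p^TAp\le v^TAv/4$.

If $L>1$, statement 1 fails by Theorem 4.1 with $A=\operatorname{diag}(1,L,L)$.

Finally, let $\tau\le1$. We construct an analogue of the steepest descent zigzag [12] in the plane of eigenvectors for $\lambda_1$ and $\lambda_n$. For $\pi/4<\psi<\arctan\sqrt\kappa$, define $\gamma\in(0,1)$ by $(1-\gamma)/(1+\gamma)=\kappa^{-1}\tan^2\psi$, and set

$$g_k=\gamma^k\big(\cos\psi,\ (-1)^k\sin\psi\big),\qquad d_k=-\frac{\gamma^k}2\Big(\frac1{\cos\psi},\ \frac{(-1)^k}{\sin\psi}\Big).$$

Then $g_k^Td_k=-\|g_k\|^2$ and $g_{k+1}^Td_k=0$. By the choice of $\gamma$, the vector $g_{k+1}-g_k$ is a positive multiple of $Ad_k$. So the points $x_k=A^{-1}g_k$ are linked by exact line searches. Also,

$$d_k=-g_k+\gamma|\cos2\psi|\,d_{k-1},\qquad g_k^Tg_{k-1}=\gamma^{2k-1}\cos2\psi\ne0,$$

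and $\mu_k=\mu(\psi)$ is independent of $k$. The coefficient of $d_{k-1}$ equals $N_k/\|g_{k-1}\|^2$ exactly when

$$\gamma=(1+\mu(\psi))|\cos2\psi|. \tag{4.2}$$

At $\psi=\pi/4$ only the right-hand side vanishes, and at $\psi=\arctan\sqrt\kappa$ only the left-hand side does. By continuity, (4.2) has a solution.

For this solution, $\|g_k\|^2=(\mu_k+1)|g_k^Tg_{k-1}|$ for all $k\ge1$. Since $\tau\le1$, Algorithm 2.1 generates this infinite sequence. ∎

## 5 Conclusion

On quadratics satisfying Assumption 1, the restart test of AZPRP, A1 and A2 can restore finite termination where FR and PRP with Powell's test cannot. It does so almost everywhere in two variables. When $\lambda_n\le1$, it also does so almost everywhere near each CWP start in three variables, and almost everywhere in any dimension if $n-1$ eigenvalues coincide.

This improvement has two sharp limits. For $n\ge3$ and $\lambda_1\ge1$, a linear lower bound holds on an open set of starts. To cover every start with $g_1^Tg_0\ne0$ when $\lambda_n\le1$, the constant added to $\mu_k$ in the test must exceed 1, and any such constant suffices.

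We have not decided whether $\lambda_n\le1$ alone gives termination from almost every start when $\tau=0$. For three distinct eigenvalues in three variables, only the states with $w/u\in\mathcal J$ remain to be treated. For $n\ge4$, the measure $\mathrm{vol}/u$ contracts by the factor $\rho^{n-3}$, so the argument of Theorem 3.2 does not apply, and Theorem 3.3 gives only a partial answer.
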